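# Synchronization Efficient Nonconvex Optimization with the Lovász Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how often machines must synchronize when they update interacting blocks of a nonconvex, nonsmooth model. Existing guarantees pay either for the total strength of the interactions or for the chromatic number of their graph. We show that for nonnegative losses both can be replaced by a weighted Lovász number $\vartheta$, which is computable in polynomial time and can be exponentially smaller. Up to logarithmic factors, $1/\vartheta$ is the largest safe learning rate of the delayed block proximal gradient method, and no bound on the strength of the interactions is needed. An accelerated method needs a number of rounds proportional to $\sqrt\vartheta$ when each term of the loss involves a bounded number of blocks. We prove a lower bound that matches this up to logarithmic factors, for every pattern of interactions and all randomized gradient methods. For arbitrary nonnegative losses on a random graph with $k$ blocks, the optimal number of rounds grows as $k^{1/4}$, while every conflict-free schedule needs order $k/\log k$.

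## 1 Introduction

Large models are trained by updating many blocks of parameters at once. These updates interfere, so the machines have to synchronize, and each synchronization makes them wait. Two remedies are in common use:

- **Damping.** Updates overlap freely and the learning rate is reduced. For the parameter server, Li, Andersen, Smola and Yu [12] use a learning rate of about $1/(L_{\rm var}+\tau L_{\rm cov})$. Here $\tau$ is the delay, $L_{\rm var}$ bounds the curvature within a block, and $L_{\rm cov}$ bounds the "crosstalk" between blocks.
- **Scheduling.** A dependency graph keeps interacting blocks from running together [1, 15]. The learning rate stays large, but a pass over the model takes as many rounds as there are colors in a coloring of the interaction graph.

Li et al. offer both remedies, and observe that a good partition and order of the blocks allow larger steps. This raises a basic question: given the crosstalk between the blocks, how much synchronization is really necessary?

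**Motivating Problem.** We consider

$$\underset{w\in\mathbb R^p}{\text{minimize}}\ F(w):=f(w)+h(w),\qquad w=(w_1,\dots,w_k). \tag{1}$$

The loss $f$ is continuously differentiable and may be nonconvex. The regularizer $h$ is closed, proper, convex and block separable. Both are nonnegative on all of $\mathbb R^p$, as is usual in machine learning. Let $L_{ab}\in[0,\infty]$ bound the effect of block $b$ on the gradient of block $a$, and define

$$\vartheta=\vartheta(\mathbf L):=\max\{\lambda_{\max}(Q):\ Q\succeq0,\ |Q_{ab}|\le L_{ab}\text{ for all }a,b\}. \tag{2}$$

This is the largest curvature of a *convex quadratic* with the given crosstalk. A nonconvex loss can have far larger curvature, or no finite bound at all. We show that $\vartheta$ nevertheless governs the problem:

- Every nonnegative loss satisfies the descent lemma with constant $\vartheta$, up to a logarithm and a small additive error.
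- In the delayed method of [12], the Lovász number of the concurrent tasks replaces $L_{\rm var}+\tau L_{\rm cov}$, up to logarithms. This holds even if $L_{\rm cov}=\infty$.
- If each term of $f$ involves at most $r$ blocks, an $\epsilon$-stationary point can be found in $\tilde O(\min\{\vartheta,\,r\sqrt{\vartheta L_{\rm var}}\}\,\Delta/\epsilon^2)$ rounds, where $\Delta$ is the initial gap.
- For every $\mathbf L$, every method needs $\tilde\Omega(\sqrt{\vartheta L_{\rm var}}\,\Delta/\epsilon^2)$ rounds, already for $r=2$.

**Outline:** Section 2 gives background. Section 3 states two bounds on crosstalk, and Section 4 turns them into algorithms. Section 5 presents lower bounds and examples, and Section 6 concludes. The proofs are in Appendices A, B and C.

## 2 Background

**Related Work.** For convex losses, the parallelism of coordinate descent has been bounded through a spectral radius [2], partial separability [19] and restricted Lipschitz constants [6, 13]. Acceleration under delays is studied in [10]. For nonconvex losses, learning rates are set from pairwise Lipschitz constants weighted by delays [12, 22, 23]. Cross-curvature has also been used to compare Jacobi and Gauss-Seidel updates [24].

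For the class studied here, the best earlier round bounds we know of come from the two remedies above. They scale with $\lambda_{\max}(\mathbf L)$ or with the fractional chromatic number.

Our proofs use several known ideas. A bounded Laplacian classically gives a log-Lipschitz gradient [20], and heat semigroups give such estimates independently of the dimension [16]. We combine this with nonnegativity and semidefinite duality. Theorem 3 combines polynomial symmetrization [18] with Campanato's comparison of scales [3]. The treatment of delays is the Rademacher–Menshov dyadic argument, related to the triangular truncation in [21].

Algorithm 1 is the accelerated proximal point scheme of [4, 17], analyzed with additive errors as in [8]. The scalar chain in our lower bound is adapted from [5], and the rotation argument is related to [5, 7]. What is new are the two crosstalk bounds, their consequences, and the embedding of the chain into an arbitrary crosstalk matrix.

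**The Crosstalk Matrix.** We record a separate constant for each pair of blocks. The diagonal constants can be made equal by rescaling the blocks.

**Assumption 1 (Block Crosstalk)** *The loss $f$ is nonnegative and continuously differentiable. There is a symmetric matrix $\mathbf L\in[0,\infty]^{k\times k}$ with $L_{bb}=L_{\rm var}\in(0,\infty)$ such that, for all $a,b,w$ and all $u$ supported on block $b$,*

$$\|\nabla_af(w+u)-\nabla_af(w)\|\le L_{ab}\|u\|.$$

The *crosstalk graph* $G$ joins $a\ne b$ when $L_{ab}>0$. Write $\omega$ for its clique number and $\chi_f$ for its fractional chromatic number.

We say that $f$ has *order* $r\ge1$ if it is a sum of functions of at most $r$ blocks each. Nothing else is assumed about the summands.

Every loss satisfying Assumption 1 has order $\omega$. To see this, let $w_S$ be $w$ with the blocks outside $S$ set to zero. Möbius inversion gives $f=\sum_Sf_S$, where $f_S(w)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(w_{S'})$. This mixed difference vanishes if $S$ contains a pair with $L_{ab}=0$.

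**The Lovász Number.** Let $\bar\vartheta(G)$ be Lovász's theta function of the complement of $G$. It is the largest eigenvalue attainable by a positive semidefinite matrix with unit diagonal and zeros on the non-edges of $G$. It satisfies $\omega\le\bar\vartheta(G)\le\chi_f$ [14]. Hence

$$L_{\rm var}\le\vartheta\le\min\{\lambda_{\max}(\mathbf L),\ \bar\vartheta(G)L_{\rm var}\}\le kL_{\rm var}.$$

If $L_{ab}\ge L_{\rm var}$ on all edges, then $\vartheta=\bar\vartheta(G)L_{\rm var}$.

In general, $\vartheta$ is the value of the semidefinite program

$$\max\Big\{\sum_{a,b}X_{ab}:\ X\succeq0,\ \operatorname{tr}X=L_{\rm var},\ L_{\rm var}|X_{ab}|\le L_{ab}\sqrt{X_{aa}X_{bb}}\ \text{ whenever }L_{ab}<\infty\Big\}.$$

This follows by taking $Q_{bb}=L_{\rm var}$ in (2) and substituting $X_{ab}=q_aQ_{ab}q_b$ for a unit vector $q$.

## 3 Two Bounds on Crosstalk

Both bounds concern the linearization error

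$$R(w,u):=f(w+u)-f(w)-\langle\nabla f(w),u\rangle.$$

Throughout, $c_N:=7+\log N$, and $c,C$ denote positive absolute constants.

### 3.1 Smoothness via the Lovász Number

**Theorem 2** *Under Assumption 1, for all $w,u$ and all $N\ge1$,*

$$|R(w,u)|\le c_N\,\vartheta\,\|u\|^2+\frac{f(w)}N. \tag{3}$$

The dual of (2) supplies coordinates in which the Laplacian of $f$ is at most $\vartheta\|u\|^2$ in absolute value. For a convex function this would bound every second derivative. Appendix A shows that nonnegativity is nearly as good, with no loss in the dimension.

Nonnegativity cannot be dropped. For finite $\mathbf L$, the function $\frac12w^\top\mathbf Lw$ has curvature $\lambda_{\max}(\mathbf L)$.

The logarithm cannot be dropped either. Take $xy\log(x^2+y^2)$, multiply it by a smooth cutoff, and add a constant to make it nonnegative. Its pure second derivatives are bounded, yet $R(0,(t,-t))=t^2\log\frac1{2t^2}$ for small $t$. This matches (3) with $N=t^{-2}$. In particular, Theorem 2 covers losses whose gradient is not Lipschitz.

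### 3.2 Weak Convexity via the Order of the Loss

When the order is small, negative curvature is much more limited than positive curvature.

**Theorem 3** *There is an absolute constant $C_0\ge1$ such that, if $f$ satisfies Assumption 1 and has order $r$, then for all $w,u$ and all $N\ge1$,*

$$R(w,u)\ge-C_0\,c_N\,r^2L_{\rm var}\|u\|^2-\frac{f(w)}N. \tag{4}$$

The off-diagonal entries of $\mathbf L$ do not appear in (4). Thus a nonnegative loss of low order is close to weakly convex, however strongly its blocks interact.

## 4 Delayed and Accelerated Proximal Gradient Methods

Let $\mathrm{Prox}_\gamma(x):=\arg\min_y h(y)+\frac1{2\gamma}\|y-x\|^2$. Fix a starting point $w^{(0)}$ and numbers $0<\Delta\le F_0$ with

$$F(w^{(0)})\le F_0,\qquad F(w^{(0)})-\inf F\le\Delta.$$

The number $F_0$ will enter the bounds only through logarithms.

**Delayed Updates.** We first analyze the method of [12], without filters. Let $f=\sum_{i=1}^mf_i$, where the loss $f_i$ of worker $i$ satisfies Assumption 1 with matrix $\mathbf L^i$. Iteration $t=0,\dots,T-1$ changes only block $b_t$:

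$$w^{(t+1)}_{b_t}=\big[\mathrm{Prox}_\gamma(w^{(t)}-\gamma g^{(t)})\big]_{b_t},\qquad g^{(t)}=\sum_{i=1}^m\nabla_{b_t}f_i\big(w^{(t-d_{i,t})}\big). \tag{5}$$

The blocks and the delays $0\le d_{i,t}\le\min\{\tau,t\}$ are arbitrary, and $\tau\ge1$. A *window* $W$ is a set of at most $\tau+1$ consecutive iterations. Put $\mathbf L^i[W]:=(L^i_{b_sb_t})_{s,t\in W}$ and

$$\vartheta_\tau:=\sum_{i=1}^m\max_W\vartheta(\mathbf L^i[W]).$$

If all workers read the same model, one may take $m=1$.

**Theorem 4** *Let $N=12TF_0/\Delta$. If*

$$\gamma\le\frac1{13\,(1+\log_2\tau)\,c_N\,\vartheta_\tau},$$

*then the iterates (5) satisfy*

$$\frac1T\sum_{t<T}\Big\|\frac{w^{(t+1)}-w^{(t)}}\gamma\Big\|^2\le\frac{4\Delta}{\gamma T}.$$

The left side is the proximal residual that the analysis in [12] controls. When the blocks in each window are distinct, $\vartheta_\tau\le L_{\rm var}+\tau L_{\rm cov}$ in the notation of that paper. Moreover $\vartheta_\tau\le(\tau+1)L_{\rm var}$ always holds, so the crosstalk assumption made there can be removed at logarithmic cost.

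The learning rate is optimal up to logarithms for every $\mathbf L$. Take $m=1$, cycle through $k=\tau+1$ scalar blocks, and let each pass read the model as it was when the pass began. Then $\vartheta_\tau=\vartheta$. For $h=0$ and $f(w)=\frac12w^\top Qw$, with $Q$ optimal in (2), each pass multiplies the top eigenvector by $1-\gamma\vartheta$. The method therefore diverges for $\gamma>2/\vartheta$.

**Algorithm.** We next minimize the number of *rounds*, where a round is one synchronized evaluation of $\nabla f$. A point $w$ is *$\epsilon$-stationary* if $\nabla f(w)+\partial h(w)$ contains a vector of norm at most $\epsilon$. For a loss of order $r$, set

$$N=10^6\Big(\frac{\vartheta F_0}{\epsilon^2}\Big)^2,\quad\Lambda=6c_N\vartheta,\quad\ell=2c_N\min\{\vartheta,\,C_0r^2L_{\rm var}\},\quad\alpha=\sqrt{\ell/\Lambda},$$

and define

$$\mathrm{Step}_z(y):=\mathrm{Prox}_{1/\Lambda}\Big(y-\tfrac1\Lambda\big(\nabla f(y)+2\ell(y-z)\big)\Big).$$

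**Algorithm 1** Accelerated Parallel Proximal Gradient Method for (1)

> Start with $z\leftarrow w^{(0)}$ and repeat the following stage.
>
> 1. Set $x\leftarrow z$ and $v\leftarrow z$.
> 2. Repeat $K=\lceil\alpha^{-1}\log N\rceil$ times: $\ y\leftarrow\frac{x+\alpha v}{1+\alpha}$, $\ x\leftarrow\mathrm{Step}_z(y)$, $\ v\leftarrow(1-\alpha)v+\alpha y+\frac{x-y}\alpha$.
> 3. Set $z^+\leftarrow\mathrm{Step}_z(x)$ and $\xi\leftarrow\Lambda(x-z^+)+\nabla f(z^+)-\nabla f(x)-2\ell(x-z)$.
> 4. If $\|\xi\|\le\epsilon$, return $z^+$. Otherwise set $z\leftarrow z^+$.

**Convergence Analysis.** The algorithm updates all blocks together. It uses the crosstalk only through $\vartheta$ and $r$.

**Theorem 5** *Let $f$ satisfy Assumption 1 and have order $r$, and let $\epsilon^2\le L_{\rm var}\Delta$. Then Algorithm 1 returns an $\epsilon$-stationary point after at most*

$$C\min\big\{\vartheta,\ r\sqrt{\vartheta L_{\rm var}}\big\}\,\frac\Delta{\epsilon^2}\log^2N$$

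*rounds. One may always take $r=\omega$.*

Theorems 4 and 5 are proved in Appendix B.

## 5 Lower Bounds

**Setup.** A method may be randomized and may use unlimited computation. In each round it submits a batch of points and receives $f$ and $\nabla f$ at all of them. The batch size is arbitrary, but it is fixed before the dimension of the blocks is chosen.

A method is *conflict-free* if the gradient blocks it receives in each round form an independent set of $G$. This class contains all schedules based on coloring.

We say that $t$ rounds *are necessary* if the following holds. For every method using fewer rounds, there is a loss satisfying Assumption 1, with $f(0)\le\Delta$ and $h=0$, on which the output fails to be $\epsilon$-stationary with probability at least $0.9$.

**Theorem 6** *Let $\mathbf L$ be any crosstalk matrix with $k\ge2$, and let $L_{\rm var}\Delta/\epsilon^2\ge C$.*

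*(a) If $L_{\rm var}\Delta/\epsilon^2\ge Ck$, then $c\sqrt{\vartheta L_{\rm var}/\log k}\;\Delta/\epsilon^2$ rounds are necessary, even for losses of order 2.*

*(b) If $L_{ab}\ge L_{\rm var}$ for all $a,b$ in a set $S$, then $c\,|S|\,L_{\rm var}\Delta/\epsilon^2$ rounds are necessary.*

*(c) For conflict-free methods, $c\,\chi_f\,L_{\rm var}\Delta/\epsilon^2$ rounds are necessary.*

The proof is in Appendix C. Together with Theorem 5 it gives the following.

**Corollary 7** *Let $L_{\rm var}\Delta/\epsilon^2\ge Ck$. Up to factors polylogarithmic in $k$ and $L_{\rm var}F_0/\epsilon^2$, the optimal number of rounds is:*

- *$\sqrt{\vartheta L_{\rm var}}\,\Delta/\epsilon^2$ for losses of any fixed order $r\ge2$, for every $\mathbf L$;*
- *$\sqrt{\vartheta L_{\rm var}}\,\Delta/\epsilon^2$ for losses of unrestricted order, if $\omega$ is polylogarithmic in $k$;*
- *$\vartheta\Delta/\epsilon^2$ for losses of unrestricted order, if $L_{ab}\ge L_{\rm var}$ on all edges and $\omega=\bar\vartheta(G)$.*

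**Examples.** Let $L_{ab}=L_{\rm var}$ on the edges. The table gives rounds in units of $L_{\rm var}\Delta/\epsilon^2$. Its last column omits the logarithmic factors of Theorems 5 and 6.

| Crosstalk graph | Damping: $\lambda_{\max}(\mathbf L)/L_{\rm var}$ | Scheduling: $\chi_f$ | Optimal |
|---|---|---|---|
| Random graph $G(k,1/2)$ | $k$ | $k/\log k$ | $k^{1/4}$ |
| Orthogonality graph | $k/\sqrt{\log k}$ | at least $k^c$ | $\log k$ |
| Complete, order 2 | $k$ | $k$ | $\sqrt k$ |
| Complete, any order | $k$ | $k$ | $k$ |

With high probability, the random graph has clique and independence numbers $O(\log k)$, and $\bar\vartheta=\Theta(\sqrt k)$ [11].

The orthogonality graph joins orthogonal vectors of $\{\pm1\}^n$, where $n\ge4$ is a power of two and $k=2^n$. A Hadamard matrix gives $\omega\ge n$, and the $n$-dimensional representation gives $\bar\vartheta\le n$ [14]. Its independent sets have size at most $(2-c)^n$ [9].

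## 6 Conclusion

For nonnegative losses, the cost of updating blocks concurrently is set by the Lovász number of their crosstalk. Up to logarithms, it determines the safe learning rate for every crosstalk matrix, and the optimal number of rounds in the cases of Corollary 7. Keeping interacting blocks apart can be exponentially slower than letting them run together.

One case is not settled. When the order is large and $\omega$ is well below $\bar\vartheta(G)$, the upper and lower bounds can differ by a factor of up to $\min\{r,\sqrt{\vartheta/L_{\rm var}}\}$, besides logarithms.

## A Proof of the Crosstalk Bounds

Theorem 2 rests on two lemmas. Let $\mathcal B$ be the set of real symmetric matrices $H$ with $|H_{ab}|\le L_{ab}$.

**Lemma 8** *For every $s\in\mathbb R^k$ there is $Y\succeq0$ such that $|\langle ss^\top+Y,H\rangle|\le\vartheta\|s\|^2$ for all $H\in\mathcal B$.*

**Proof.** The maximum of $s^\top Qs$ over $Q\in\mathcal B$ subject to $Q\succeq0$ is at most $\vartheta\|s\|^2$. The matrix $L_{\rm var}I\in\mathcal B$ is positive definite, so Slater's condition holds. Hence there is a multiplier $Y\succeq0$ with $s^\top Hs+\langle Y,H\rangle\le\vartheta\|s\|^2$ on $\mathcal B$. Finally, $\mathcal B=-\mathcal B$. ■

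For a function $\varphi$ on $\mathbb R^n$, let $\partial$ denote the derivative along $e_1$, and put $\mathcal R[\varphi]:=\varphi(e_1)-\varphi(0)-\partial\varphi(0)$.

**Lemma 9** *Let $\varphi\ge0$ be smooth on $\mathbb R^n$, with $|\operatorname{tr}\nabla^2\varphi|\le B$. Then $|\mathcal R[\varphi]|\le c_NB+\varphi(0)/N$ for every $N\ge1$.*

**Proof.** We first bound the growth of $\varphi$. The function $\varphi+\frac B{2n}\|\cdot\|^2$ is nonnegative and subharmonic, and $\varphi-\frac B{2n}\|\cdot\|^2$ is superharmonic. The ball of radius $\|y\|$ about $y$ lies in the ball of radius $2\|y\|$ about $0$. The mean value inequalities on these balls give

$$\varphi(y)\le2^n\big(\varphi(0)+4B\|y\|^2/n\big).$$

We use only that this growth is quadratic. The constant does not enter the result.

Let $g=\operatorname{tr}\nabla^2\varphi$ and let $Z$ be a standard Gaussian vector. For a function $\psi$, write $\psi_v(y)=\mathbf E\,\psi(y+\sqrt vZ)$. Let $\mathrm{He}_j$ be the Hermite polynomials, so that $\mathbf E\,\mathrm{He}_j(Z_1)^2=j!$. The heat equation and differentiation of the Gaussian kernel give

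$$\varphi_V=\varphi+\frac12\int_0^Vg_v\,dv,\qquad\partial^j\psi_v(y)=v^{-j/2}\,\mathbf E\big[\psi(y+\sqrt vZ)\,\mathrm{He}_j(Z_1)\big] \tag{6}$$

for $\psi\in\{\varphi,g\}$. In particular $|\partial^jg_v|\le\sqrt{j!}\,Bv^{-j/2}$.

It follows that $|\mathcal R[g_v]|\le2B+Bv^{-1/2}$. Taylor's theorem also gives $|\mathcal R[g_v]|\le B/(\sqrt2\,v)$. Use the first bound for $v\le1$ and the second for $v\ge1$. For $V\ge1$ this yields

$$|\mathcal R[\varphi]-\mathcal R[\varphi_V]|\le2B+\frac B{2\sqrt2}\log V. \tag{7}$$

By (6) and quadratic growth, $\partial^j\varphi_v\to0$ pointwise as $v\to\infty$ when $j\ge3$. So $\partial^j\varphi_V=-\frac12\int_V^\infty\partial^jg_v\,dv$ for these $j$, and

$$|\partial^3\varphi_V|\le\sqrt6\,BV^{-1/2},\qquad|\partial^4\varphi_V|\le\sqrt6\,B/V.$$

Now $\mathrm{He}_2(z)=z^2-1$ and $\mathrm{He}_4(z)=z^4-6z^2+3$ satisfy $-1\le\mathrm{He}_2\le\mathrm{He}_4+9$. Since $\varphi\ge0$, (6) gives

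$$-\varphi_V(0)\le V\partial^2\varphi_V(0)\le V^2\partial^4\varphi_V(0)+9\varphi_V(0).$$

Also $\varphi_V(0)\le\varphi(0)+BV/2$. Hence $|\partial^2\varphi_V(0)|\le9\varphi(0)/V+7B$, and Taylor's theorem gives

$$|\mathcal R[\varphi_V]|\le\frac{9\varphi(0)}{2V}+\frac72B+\frac B{\sqrt{6V}}.$$

Take $V=5N$ and add (7). The coefficient of $B$ is at most $6.3+0.36\log N\le c_N$. ■

**Proof of Theorem 2.** Convolution with a smooth, compactly supported probability density preserves Assumption 1. Such convolutions approximate $f$ and $\nabla f$ pointwise, so we may assume that $f$ is smooth.

Write $u=\sum_bs_b\hat u_b$, where $\hat u_b$ is a unit vector in block $b$. Take $Y$ from Lemma 8. For $(y_0,y)\in\mathbb R\times\mathbb R^k$ define

$$\varphi(y_0,y)=f\Big(w+\sum_b\big(y_0s+Y^{1/2}y\big)_b\,\hat u_b\Big).$$

Then $\operatorname{tr}\nabla^2\varphi=\langle ss^\top+Y,H\rangle$, where $H_{ab}=\hat u_a^\top\nabla^2f\,\hat u_b$. Assumption 1 gives $H\in\mathcal B$ at every point. So Lemma 9 applies with $B=\vartheta\|u\|^2$. It remains to note that $\mathcal R[\varphi]=R(w,u)$ and $\varphi(0)=f(w)$. ■

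**Proof of Theorem 3.** Put $\psi(x)=f(w+xu)$ for $x\in\mathbb R$, and $B=r^2L_{\rm var}\|u\|^2$. Then $R(w,u)=\mathcal R[\psi]$. By Theorem 2, $\psi$ grows at most quadratically.

For $\rho>0$ and $|x|\le2r\rho$, let $\theta_1,\dots,\theta_k$ be independent, with values $\pm2r\rho$ and mean $x$. Let $u_b$ be the part of $u$ in block $b$, and define

$$P_\rho(x)=\mathbf E\,f\Big(w+\sum_b\theta_bu_b\Big)\ge0.$$

The law of each $\theta_b$ is affine in $x$, and $f$ has order $r$. So $P_\rho$ is a polynomial of degree at most $r$.

Replace $x$ by $\theta_b$ in one block at a time. Each replacement is a mean-zero perturbation of a single block, so it changes the expectation by at most $\frac12L_{\rm var}(2r\rho)^2\|u_b\|^2$. Therefore

$$|P_\rho-\psi|\le2B\rho^2\quad\text{on }[-2r\rho,2r\rho]. \tag{8}$$

Bernstein's inequality states that a polynomial $P$ of degree at most $r$ satisfies $|P'(x)|\le r(M^2-x^2)^{-1/2}\max_{[-M,M]}|P|$ for $|x|<M$. Apply it on nested intervals, with $M$ decreasing from $2r\rho$ to $r\rho$ in three equal steps. This gives

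$$\max_{[-\rho,\rho]}|P^{(j)}|\le C\rho^{-j}\max_{[-2r\rho,2r\rho]}|P|,\qquad j\le3. \tag{9}$$

By (8) and (9),

$$|(P_{2\rho}-P_\rho)^{(j)}|\le CB\rho^{2-j}\quad\text{on }[-\rho,\rho],\qquad j\le3. \tag{10}$$

*Small scales.* As $\rho\to0$, the polynomial $P_\rho(x)-\psi(0)-\psi'(0)x$ is $o(\rho)$ on $[-2r\rho,2r\rho]$. By (9), $P_\rho'(0)\to\psi'(0)$. Summing (10) with $j=1$ over $\rho=\frac12,\frac14,\dots$ gives $|P_1'(0)-\psi'(0)|\le CB$. With (8), this yields $|\mathcal R[\psi]-\mathcal R[P_1]|\le CB$.

*Middle scales.* From now on let $\rho=2^J\in[\sqrt N,2\sqrt N)$. Summing (10) with $j=2$ over the scales $1,2,\dots,\rho/2$ gives $|\mathcal R[P_\rho]-\mathcal R[P_1]|\le CBJ$.

*Large scales.* Quadratic growth, (8) and (9) show that $P'''_{\rho'}\to0$ on $[-\rho,\rho]$ as $\rho'\to\infty$. Summing (10) with $j=3$ over the scales $\rho,2\rho,\dots$ gives $|P_\rho'''|\le CB/\rho$ on $[-\rho,\rho]$. By Taylor's theorem and (8),

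$$0\le P_\rho(\rho)+P_\rho(-\rho)\le2\psi(0)+\rho^2P_\rho''(0)+CB\rho^2.$$

Hence $\mathcal R[P_\rho]\ge\frac12P_\rho''(0)-CB\ge-\psi(0)/N-CB$.

Adding the three estimates proves (4), since $J\le Cc_N$. ■

## B Proof of Convergence

Both proofs use the identity

$$\langle\nabla f(w+u)-\nabla f(w),v\rangle=R(w,u+v)-R(w,u)-R(w+u,v). \tag{11}$$

**Proof of Theorem 4.** Let $\delta_t=w^{(t+1)}-w^{(t)}$ and $S_n=\sum_{t<n}\|\delta_t\|^2$. We show by induction on $n\le T$ that

$$F(w^{(n)})\le F(w^{(0)})+\Delta-\frac{S_n}{2\gamma}. \tag{12}$$

For $n=T$ this gives $S_T\le4\gamma\Delta$, which is the theorem. The case $n=0$ is trivial. In the inductive step we may assume $f(w^{(t)})\le2F_0$ for $t<n$.

Optimality in (5) gives $h(w^{(t+1)})-h(w^{(t)})\le-\langle g^{(t)},\delta_t\rangle-\|\delta_t\|^2/\gamma$. Within one block, $\nabla f$ is $\vartheta_\tau$-Lipschitz. Summing over $t<n$ therefore gives

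$$F(w^{(n)})-F(w^{(0)})\le-\Big(\frac1\gamma-\frac{\vartheta_\tau}2\Big)S_n+\sum_iE_i,$$

where

$$E_i=\sum_{t<n}\big\langle\nabla f_i(w^{(t)})-\nabla f_i(w^{(t-d_{i,t})}),\,\delta_t\big\rangle.$$

Fix $i$. Split each integer interval $[t-d_{i,t},t)$ into its maximal dyadic subintervals. There are at most two of each length, and at most $J=1+\log_2\tau$ lengths occur. For a dyadic interval $I=[a,a')$, let $B_I$ be the set of $t<n$ whose splitting uses $I$. Then

$$E_i=\sum_I\Big\langle\nabla f_i(w^{(a')})-\nabla f_i(w^{(a)}),\ \sum_{t\in B_I}\delta_t\Big\rangle.$$

Suppose $B_I$ is nonempty. Then $a'<n$, and $I$ and $B_I$ are disjoint subsets of a window $W\subseteq[a,a+\tau]$. Consider the function $(y_s)_{s\in W}\mapsto f_i(w^{(a)}+\sum_sy_s)$, where $y_s$ ranges over block $b_s$. It satisfies Assumption 1 with matrix $\mathbf L^i[W]$. By (11) and Theorem 2 for this function, the term of $I$ is at most

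$$2c_N\,\vartheta(\mathbf L^i[W])\sum_{s\in I\cup B_I}\|\delta_s\|^2+\frac{2f_i(w^{(a)})+f_i(w^{(a')})}N.$$

Each $s$ lies in at most $J$ of the intervals $I$ and in at most $2J$ of the sets $B_I$. There are at most $2T$ dyadic intervals in $[0,T)$. Summing over $I$ and $i$, and using $f_i\ge0$, we get

$$\sum_iE_i\le6Jc_N\vartheta_\tau S_n+\frac{12TF_0}N=6Jc_N\vartheta_\tau S_n+\Delta.$$

Since $6Jc_N\vartheta_\tau+\vartheta_\tau/2\le1/(2\gamma)$, inequality (12) follows. ■

For Theorem 5 we first analyze a single stage. Put $\eta=27F_0/(\alpha N)$ and $X=\vartheta F_0/\epsilon^2$. Then $X\ge\vartheta/L_{\rm var}\ge1$, so $\alpha^{-2}\le3X$ and $c_N\le21\sqrt X$. The choice $N=10^6X^2$ therefore ensures

$$\alpha N\ge22,\qquad\eta\le\frac{\epsilon^2}{64\Lambda}. \tag{13}$$

**Lemma 10** *If a stage of Algorithm 1 starts with $F(z)\le F_0$, then $\xi\in\nabla f(z^+)+\partial h(z^+)$, and*

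$$F(z^+)+\ell\|z^+-z\|^2\le F(z)+\eta,\qquad\|\xi\|\le4\sqrt{\Lambda\eta}+2\ell\|z^+-z\|.$$

**Proof.** Let $\tilde f=f+\ell\|\cdot-z\|^2$ and $\tilde F=\tilde f+h$. The function $\tilde F$ is closed and coercive, so it has a minimizer $w^*$. Theorems 2 and 3 give

$$|R(y,u)|\le\frac\Lambda6\|u\|^2+\frac{f(y)}N,\qquad R(y,u)\ge-\frac\ell2\|u\|^2-\frac{f(y)}N. \tag{14}$$

As $\ell\le\Lambda/3$, the linearization error of $\tilde f$ at $y$ lies between $\frac\ell2\|u\|^2-f(y)/N$ and $\frac\Lambda2\|u\|^2+f(y)/N$.

Let $y^+=\mathrm{Step}_z(y)$ and $D=\Lambda(y-y^+)$. Then $D-\nabla\tilde f(y)\in\partial h(y^+)$, which gives the claimed inclusion for $\xi$. Combine the subgradient inequality for $h$ with the two bounds on the linearization error. For every $w$ we obtain

$$\tilde F(y^+)\le\tilde F(w)+\langle D,y-w\rangle-\frac{\|D\|^2}{2\Lambda}-\frac\ell2\|w-y\|^2+\frac{2f(y)}N. \tag{15}$$

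Index the inner iterates by $j$, and put $\Phi_j=\tilde F(x_j)-\tilde F(w^*)+\frac\ell2\|v_j-w^*\|^2$. With $\bar v=(1-\alpha)v_j+\alpha y_j$ we have $v_{j+1}=\bar v-\alpha D_j/\ell$. So

$$\frac\ell2\|v_{j+1}-w^*\|^2\le\frac{(1-\alpha)\ell}2\|v_j-w^*\|^2+\frac{\alpha\ell}2\|y_j-w^*\|^2-\alpha\langle D_j,\bar v-w^*\rangle+\frac{\|D_j\|^2}{2\Lambda}.$$

Add (15) at $w=x_j$ with weight $1-\alpha$, and at $w=w^*$ with weight $\alpha$. The inner products cancel because $(1+\alpha)y_j=x_j+\alpha v_j$. This leaves

$$\Phi_{j+1}\le(1-\alpha)\Phi_j+2f(y_j)/N. \tag{16}$$

We claim that $\Phi_j\le F_0$ for all $j$. Since $\ell\|w^*-z\|^2\le\tilde F(w^*)\le F(z)\le F_0$, this holds for $j=0$. Suppose it holds for $j$. Then $\tilde F(x_j)\le2F_0$, so

$$f(x_j)\le2F_0,\qquad\frac\ell3\|v_j-x_j\|^2\le\ell\|v_j-w^*\|^2+\ell\|w^*-z\|^2+\ell\|z-x_j\|^2\le5F_0.$$

By (14) and nonnegativity,

$$f(x+u)\le f(x+u)+f(x-u)\le3f(x)+\frac\Lambda3\|u\|^2.$$

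Since $\|y_j-x_j\|\le\alpha\|v_j-x_j\|$, we get $f(y_j)\le11F_0$. Now (13) and (16) give $\Phi_{j+1}\le F_0$, which proves the claim.

Iterating (16) gives $\Phi_K\le F_0/N+22F_0/(\alpha N)$. Apply (15) with $y=w=x:=x_K$, and let $D=\Lambda(x-z^+)$. Using $f(x)\le2F_0$,

$$\tilde F(z^+)+\frac{\|D\|^2}{2\Lambda}\le\tilde F(w^*)+\eta.$$

This proves the first inequality of the lemma. It also shows that $\|D\|^2\le2\Lambda\eta$ and $f(z^+)\le F_0+\eta$.

Let $d=\nabla f(z^+)-\nabla f(x)$. Apply (11) and (14) with $w=x$, $u=-D/\Lambda$ and $v=d/\Lambda$:

$$\frac{\|d\|^2}\Lambda\le\frac{\|D\|^2+\|d\|^2}{2\Lambda}+\frac{5F_0+\eta}N.$$

The last term is at most $\eta$, so $\|d\|\le2\sqrt{\Lambda\eta}$. The second inequality now follows from $\xi=(1-2\ell/\Lambda)D+d-2\ell(z^+-z)$. ■

**Proof of Theorem 5.** By Lemma 10, a returned point is $\epsilon$-stationary. Suppose a stage starts with $F(z)\le F_0$ and does not return. By Lemma 10 and (13), $2\ell\|z^+-z\|>\epsilon/2$. Hence

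$$F(z^+)\le F(z)-\frac{\epsilon^2}{16\ell}+\eta\le F(z)-\frac{\epsilon^2}{20\ell}.$$

So $F(z)\le F_0$ holds at every stage, and there are at most $1+20\ell\Delta/\epsilon^2\le21\ell\Delta/\epsilon^2$ stages. Each takes $K+2$ rounds. The total is at most $C\sqrt{\Lambda\ell}\,(\Delta/\epsilon^2)\log N$, as claimed. ■

## C Proof of the Lower Bounds

We place a hard chain function along the top eigenvector of a nearly optimal matrix in (2). A spectral gap keeps the other eigenvectors from creating stationary points.

### C.1 A Matrix with a Spectral Gap

**Lemma 11** *Let $\sigma=1/\log(ek)$. There is $Q\succeq0$ with $|Q_{ab}|\le L_{ab}$ whose top eigenvalue $\lambda$ is at least $\vartheta/e$, and whose other eigenvalues are at most $(1-\sigma)\lambda$.*

**Proof.** Let $Q_0$ attain (2), and put $s=2-\sigma$. Let $y$ maximize $y^\top Q_0y$ subject to $\|y\|_s=1$, and let $\lambda$ be the maximum. Since $\|\cdot\|_s^2\le k^\sigma\|\cdot\|_2^2\le e\|\cdot\|_2^2$, we have $\lambda\ge\vartheta/e$.

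Restrict to the support of $y$, where the constraint is smooth. Let $D=\operatorname{diag}(|y_b|^{-\sigma})$. The first and second order optimality conditions are

$$Q_0y=\lambda Dy,\qquad z^\top Q_0z\le(1-\sigma)\lambda\,z^\top Dz\quad\text{whenever }z^\top Dy=0.$$

Set $Q=D^{-1/2}Q_0D^{-1/2}$ and extend it by zeros. Its entries are no larger in absolute value than those of $Q_0$, because $|y_b|\le1$. The unit vector $q=D^{1/2}y$ satisfies $Qq=\lambda q$, and $Q\preceq(1-\sigma)\lambda I$ on $q^\perp$. ■

### C.2 The Chain

Let $\phi$ equal $1$ on $(-\infty,-\frac14]\cup[\frac14,\frac34]$, equal $0$ on $[-\frac18,\frac18]\cup[\frac78,\infty)$, and be linear in between. It is 8-Lipschitz. For integers $n\ge1$ and $T\ge n^2$, and for $a\in\mathbb R^T$, put $a_0=1$ and

$$V(a)=\sum_{t=1}^T\int_{a_t}^\infty\phi,\qquad\psi(a)=\frac{n^2}2\sum_{t=1}^T(a_{t-1}-a_t)^2+V(a).$$

**Lemma 12** *If $a_T<\frac14$, then $\|\nabla\psi(a)\|\ge\sqrt n/10$.*

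**Proof.** Suppose not. Let $s_t=n(a_t-a_{t+1})$ for $t<T$, and $s_T=0$. Then $\partial_t\psi=n(s_t-s_{t-1})-\phi(a_t)$. By Cauchy–Schwarz, for $0\le j\le t\le T$,

$$s_t\ge s_j+\frac1n\sum_{i=j+1}^t\phi(a_i)-\frac1{10}\sqrt{\frac{t-j}n}. \tag{17}$$

Let $t_1$ be the first index with $a_{t_1}<\frac14$. Let $t_0$ be the last index before $t_1$ with $a_{t_0}>\frac34$. Then $s_{t_0}>0$, and $\phi(a_i)=1$ for $t_0<i<t_1$.

If $t_1-t_0>n$, then (17) with $j=t_0$ gives $s_{t_1-1}\ge0.9$. Otherwise some $j\in[t_0,t_1)$ has $s_j\ge\frac12$, and (17) gives $s_{t_1-1}\ge0.4$.

Put $t_2=t_1-1+2n$. In both cases, (17) gives $s_t\ge0.4-\sqrt2/10>\frac14$ for $t_1\le t\le\min\{t_2,T\}$. Since $s_T=0$, it follows that $t_2<T$ and $a_{t_2+1}<-\frac14$.

Now let $t>t_2$, and suppose $a_i<-\frac14$ for $t_2<i\le t$. With $\theta=(t-t_2)/n$, (17) gives $s_t\ge\frac14+\theta-\sqrt\theta/10>0$. So the sequence $a_t$ keeps decreasing. By induction $s_T>0$, a contradiction. ■

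The quadratic part of $\psi$ is $\frac{n^2}2(a-\mathbf 1)^\top A(a-\mathbf 1)$. Here $A$ is tridiagonal, $0\prec A\preceq4I$, and $A\mathbf 1=e_1$.

To hide the chain from randomized methods, we work in $\mathcal H=\mathbb R^T\otimes\mathbb R^d$, which consists of $d$ copies of $\mathbb R^T$. Let $\mathbf A=A\otimes I$. Write $x_1,\dots,x_T$ for the coordinates of $x\in\mathcal H$ in the first copy, and $o$ for the all-ones vector of that copy. Fix a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\Upsilon(x)=\zeta(\|x\|/\varrho)\,V(x_1,\dots,x_T),\qquad\Psi(x)=\frac{n^2}2\langle x-o,\mathbf A(x-o)\rangle+\Upsilon(x).$$

Then $\Upsilon\ge0$ and $\Psi(0)\le2T$.

We have $V\le T+\sqrt T\|x\|$ and $\|\nabla V\|\le\sqrt T$. So for $\varrho\ge\sqrt T$ we get $\|\nabla\Upsilon\|\le C\sqrt T$, and $\nabla\Upsilon$ is $(8+C\sqrt T/\varrho)$-Lipschitz. Since $A\succ0$, we can fix $\varrho$, independently of $d$, so large that:

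- $\nabla\Upsilon$ is 9-Lipschitz;
- $\|\nabla\Psi(x)\|\ge\sqrt n/10$ whenever $\|x\|\ge\varrho$.

Let $\mathcal C_t$ be the span of the first $t$ coordinates of the first copy. Call a subspace $\mathcal W$ *good* if it is $\mathbf A$-invariant and each $y\in\mathcal W$ has a projection onto $\mathcal C_T$ of norm at most $\|y\|/(32\varrho)$. For good $\mathcal W$, put $\mathcal K_t=\mathcal C_t+\mathcal W$.

Suppose $x=x'+y$ with $x'\in\mathcal C_t$, $y\in\mathcal W$ and $\|x\|\le2\varrho$. Projecting onto $\mathcal C_T^\perp$ shows that $\|y\|\le2\|x\|$. Hence $|x_j|\le\frac18$ and $\phi(x_j)=0$ for $j>t$. Together with Lemma 12 and the choice of $\varrho$, this shows that for $t<T$ and every $x\in\mathcal K_t$,

$$\nabla\Upsilon(x)\in\mathcal K_t,\qquad\mathbf Ax,\ \mathbf Ao\in\mathcal K_{t+1},\qquad\|\nabla\Psi(x)\|\ge\sqrt n/10. \tag{18}$$

**Lemma 13** *Let $f^\circ$ be a loss on $\mathcal H^k$ with the following property for every good $\mathcal W$ and every $t<T$: if all blocks of a point lie in $\mathcal K_t$, then all blocks of its gradient lie in $\mathcal K_{t+1}$. Run a method for $t<T$ rounds on $f^\circ(U^\top w_1,\dots,U^\top w_k)$, where $U$ is a uniformly random orthogonal map of $\mathcal H$. With probability tending to 1 as $d\to\infty$, uniformly over methods with a given batch size, there is a good $\mathcal W$ such that the output satisfies $U^\top w_b\in\mathcal K_t$ for all $b$.*

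**Proof.** We reveal $U$ gradually. At each moment it is known on a subspace $\mathcal E$, initially $\{0\}$. Given the history, $U$ is uniform among the orthogonal extensions of its known part.

Process the blocks of the submitted points, and finally of the output, one at a time. Let $w'$ be the component of such a block orthogonal to $U\mathcal E$. Then $U^\top w'$ is uniform on the sphere of radius $\|w'\|$ in $\mathcal E^\perp$. Generate it by projecting a fresh standard Gaussian vector $Z_j$ onto $\mathcal E^\perp$ and rescaling. Add it to $\mathcal E$.

At the end of a round, compute the gradient blocks of $f^\circ$, reveal $U$ on them, and add them to $\mathcal E$. The answers given to the method are then determined by what has been revealed. Each step reveals $U$ or $U^\top$ on a vector determined by the history, so conditional uniformity is preserved.

The number of vectors $Z_j$ is bounded independently of $d$. Let $p_1,\dots,p_T$ be orthonormal eigenvectors of $A$. Let $\mathcal W$ be spanned by the projections of all the $Z_j$ onto the spaces $p_i\otimes\mathbb R^d$. It is $\mathbf A$-invariant and contains every $Z_j$.

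Within each $p_i\otimes\mathbb R^d$, the part of $\mathcal W$ is a uniformly random subspace of bounded dimension, while the part of $\mathcal C_T$ is a fixed line. So $\mathcal W$ is good with probability tending to 1. In that case, induction on the rounds shows that $\mathcal E\subseteq\mathcal K_t$ after $t$ rounds. This remains true after the output is processed. ■

### C.3 Proof of Theorem 6

In each part we construct $f^\circ\ge0$ and numbers $\nu,\kappa>0$ with three properties:

- $\nu f^\circ$ satisfies Assumption 1;
- $f^\circ(0)\le2T$;
- after a random rotation, the output has $\|\nabla f^\circ\|^2\ge\kappa$ with probability at least $0.9$.

Then put $f(w)=\nu\beta^2f^\circ(w/\beta)$ with $\beta=2\epsilon/(\nu\sqrt\kappa)$. Rotation and this rescaling preserve Assumption 1. The gradient of $f$ at the output has norm at least $2\epsilon$, and $f(0)\le\Delta$ for

$$T=\Big\lfloor\frac{\nu\kappa\Delta}{8\epsilon^2}\Big\rfloor. \tag{19}$$

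By averaging, some fixed rotation also has failure probability at least $0.9$.

**(a)** Take $Q$, $\lambda$, $\sigma$ and the unit top eigenvector $q$ from Lemma 11. Set

$$\nu=\frac{\sigma L_{\rm var}}{100},\qquad n=\Big\lfloor\sqrt{\frac\lambda{8\nu}}\Big\rfloor.$$

Since $\lambda\ge L_{\rm var}/e$, we have $n\ge2$. For $x=(x^1,\dots,x^k)\in\mathcal H^k$ define

$$\begin{aligned}f^\circ(x)={}&\frac{n^2}{2\lambda}\sum_{a,b}Q_{ab}\big\langle x^a-q_ao,\ \mathbf A(x^b-q_bo)\big\rangle\\&+\frac9\sigma\sum_{a,b}\Big(I-\frac Q\lambda\Big)_{ab}\langle x^a,x^b\rangle+\sum_{b:\,q_b\ne0}q_b^2\,\Upsilon(x^b/q_b).\end{aligned}$$

All three sums are nonnegative. The loss has order 2, and $f^\circ(0)=\Psi(0)\le2T$.

We check Assumption 1. For $a\ne b$, the crosstalk of $\nu f^\circ$ is at most

$$|Q_{ab}|\Big(\frac{4n^2\nu}\lambda+\frac{18\nu}{\sigma\lambda}\Big)\le L_{ab}\Big(\frac12+0.18e\Big)\le L_{ab}.$$

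On the diagonal it is at most $4n^2\nu L_{\rm var}/\lambda+18\nu/\sigma+9\nu\le L_{\rm var}$.

Next we bound the gradient. Write $x^b=q_b\bar x+z^b$, where $\bar x=\sum_bq_bx^b$, so that $\sum_bq_bz^b=0$. Then

$$\nabla f^\circ(x)=q\otimes\nabla\Psi(\bar x)+Hz+E,\qquad H=\frac{n^2}\lambda Q\otimes\mathbf A+\frac{18}\sigma\Big(I-\frac Q\lambda\Big)\otimes I.$$

Here $E^b=q_b\big(\nabla\Upsilon(\bar x+z^b/q_b)-\nabla\Upsilon(\bar x)\big)$, with $E^b=0$ if $q_b=0$. Thus $\|E\|\le9\|z\|$.

The first two terms of the gradient are orthogonal. The spectral gap gives $\|Hz\|\ge18\|z\|$. So $\|E\|$ is at most half the norm of their sum, and

$$\|\nabla f^\circ(x)\|\ge\tfrac12\|\nabla\Psi(\bar x)\|.$$

By (18), Lemma 13 applies to $f^\circ$. For large $d$, a method using fewer than $T$ rounds has $\bar x\in\mathcal K_{T-1}$ with probability at least $0.9$. By (18) again, we may take $\kappa=n/400$.

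Now $\nu n\ge c\sqrt{\vartheta L_{\rm var}/\log k}$, so (19) is the claimed bound. The requirement $T\ge n^2$ holds when $L_{\rm var}\Delta/\epsilon^2\ge Cn/\sigma$. This follows from the hypothesis, because $n/\sigma\le C\sqrt k\log^{3/2}(ek)\le Ck$.

**(b)** Take $n=1$, so that $\nabla\Psi$ is 13-Lipschitz. Let $\nu=L_{\rm var}/13$ and $f^\circ(x)=\Psi(\sum_{b\in S}x^b)$. Every gradient block in $S$ equals $\nabla\Psi$. By Lemma 13 and (18), we may take $\kappa=|S|/100$ for methods using fewer than $T$ rounds. Then (19) gives the claim.

**(c)** By linear programming duality, there is a probability vector $\pi$ on the blocks that gives every independent set mass at most $1/\chi_f$. Take $n=1$, $\nu=L_{\rm var}/13$ and

$$f^\circ(x)=\sum_{b:\,\pi_b>0}\pi_b\,\Psi\big(x^b/\sqrt{\pi_b}\big).$$

Rotate the blocks independently. Run the proof of Lemma 13 separately in each block, revealing a gradient block only when the method receives it. For large $d$, all the resulting subspaces are good with probability at least $0.9$. In that case, by (18), a block received in fewer than $T$ rounds contributes at least $\pi_b/100$ to $\|\nabla f^\circ\|^2$ at the output.

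After at most $T\chi_f/2$ conflict-free rounds, the blocks received in at least $T$ rounds have total mass at most $\frac12$. So we may take $\kappa=1/200$, and (19) completes the proof. ■
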